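# Sharp limits of multi-view feature learning across views that are never linked

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view graph embedding is trained on links between some pairs of views and is then used to compare other pairs. We determine when, and how accurately, this is possible. The true similarity is an arbitrary bounded positive-definite kernel on a latent space shared by the views. No rank bound, eigengap, spectral decay or known correspondence is assumed. If the linked pairs are known with error $\varepsilon$, the optimal worst-case error for any pair of views is, up to absolute constants,

$$\min\{1,\ \ell^{\rm odd}\varepsilon,\ \ell\varepsilon+\vartheta\}.$$

Here $\ell$ and $\ell^{\rm odd}$ are the lengths of the shortest walk and the shortest odd walk between the two views in the graph of linked pairs, and $\vartheta$ is given in Table 1. Convex programs attain this error for every graph. For Poisson links and smooth similarities, the minimax uniform risk is a bottleneck distance in this graph, up to one logarithmic factor. With arbitrary data distributions and a fixed distribution shift between views, the minimax $L^2$ risk of a connected pair is polynomially small if an odd walk exists, and of order $1/\log n$ otherwise.

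**Table 1.** The price $\vartheta$ of having no odd walk. The settings are defined in Section 3.2.

| Setting | What the views share | Norm | $\vartheta$ |
|---|---|---|---|
| Range | the set of latent values | uniform | $\varepsilon\log(2/\varepsilon)$ |
| Density | the latent distribution, up to a factor $\exp(\gamma)$ | $L^2$ | $\gamma/\log(2+\gamma/\varepsilon)$ |
| Moment | feature moments of order at most two, up to a factor $\exp(\gamma)$ | $L^2$ | $\gamma$ |

## 1 Introduction

Images, texts and sounds cannot be compared directly, so multi-view feature learning maps them into one space. Probabilistic Multi-view Graph Embedding (PMvGE; Okuno et al., 2018) does this with one neural network per view, and explains many-to-many links by inner products of the outputs. Its authors proved that these inner products approximate every continuous positive-definite similarity, and they studied the consistency of maximum likelihood.

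Their framework allows the links of some view pairs to be missing altogether. These pairs do not enter the likelihood, so the consistency argument says nothing about them. Yet comparing such pairs is a main purpose of a shared space. Features trained on image–tag links are used to compare images with images. ImageBind (Girdhar et al., 2023) links each view only to images, and then compares sounds with texts.

There is an apparent obstruction. If the linked pairs form a bipartite graph, the features on its two sides can be multiplied by $A$ and $A^{-\top}$ without changing the likelihood. With infinitely many latent features, there is also no smallest eigenvalue on which to base a perturbation bound.

We show that positive definiteness and a shared latent space overcome both difficulties. This paper makes three contributions.

(1) We give convex programs that turn any estimates for the linked pairs into one embedding for all pairs (Section 4).

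(2) We prove that their error is optimal, up to absolute constants, for every graph of views (Section 5.1). The same bound holds for any fitted PMvGE whose features are aligned across views.

(3) We derive minimax rates under the Poisson link model (Section 5.2). Linking one more pair of views can reduce the required sample size from exponential to polynomial.

## 2 Related works

**Approximation:** Okuno et al. (2019) extend the approximation theorem of PMvGE to conditionally positive-definite kernels and give error rates. They do not treat missing view pairs.

**Identifiability:** Roeder et al. (2021) identify features up to an invertible linear map. Gupta et al. (2026) reduce the ambiguity to an orthogonal map, with stability bounds, for finite-dimensional unit-norm features satisfying spanning conditions. Herzog and Wang (2026) recover within-view similarities under similar assumptions. Che and Eysenbach (2025) justify comparing unpaired views under conditional independence, when the features are uniform on a sphere or Gaussian. Here the dimension, norms and distribution of the features are unknown.

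**Completion of missing blocks:** Odd cycles govern symmetric rank-one completion (Singer and Cucuringu, 2010). Bishop and Yu (2014), Cai et al. (2016) and Zheng and Tang (2024) complete exactly or approximately low-rank matrices from overlapping blocks. Simchowitz et al. (2023) allow infinite rank in a pattern corresponding to a walk of length three. They assume spectral decay and a covariance condition, of which our moment setting is a symmetric variant. Our bound for odd walks is linear in $\varepsilon$ without a decay assumption. The harder case, in which there is no odd walk, lies outside these block patterns.

**Operator theory:** For two views and $\gamma=0$, our bound is essentially the Hilbert–Schmidt inequality for $S\mapsto|S|$ of Araki and Yamagami (1981). Kato (1973) found a logarithmic loss for this map in operator norm. Our key lemma is a stable version of the doubling argument of Krein and Lax for symmetrizable operators (Lax, 1954). One lower bound uses a sum over scales, in the spirit of de Leeuw and Mirkil (1964).

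## 3 Model and problem setting

### 3.1 Preliminaries

View $u\in\{1,\dots,D\}$ has a compact domain $\mathcal X_u\subset\mathbb R^{p_u}$ and a data distribution $q_u$. As in Theorem 5.1 of Okuno et al. (2018), a *similarity* $h$ is a family

$$h_{uv}(x,x')=g\big(f_u(x),f_v(x')\big).$$

The $f_u$ are continuous maps into a compact latent set of arbitrary finite dimension. The kernel $g$ is continuous and positive definite (PD), with $|g|\le1$. Thus $h_{uv}(x,x')=\langle\phi_u(x),\phi_v(x')\rangle$ for feature maps $\phi_u$ into a Hilbert space.

Let $\mathcal D$ be the set of linked view pairs, regarded as an undirected graph that may have loops. For nodes $i,j$ in views $(u,v)\in\mathcal D$, the link weights are conditionally independent with

$$w_{ij}\sim{\rm Po}\big(\alpha^{(u,v)}\exp h_{uv}(x_i,x_j)\big).\tag{1}$$

Write $\ell_{de}$ for the length of the shortest nonempty walk from $d$ to $e$, and $\ell^{\rm odd}_{de}$ for that of the shortest odd walk. Each is $\infty$ if there is no such walk.

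The norm $\|\cdot\|$ of a kernel is the supremum norm in the range setting, and the $L^2(q_u\otimes q_v)$ norm otherwise. Since $\alpha^{(u,v)}$ absorbs additive constants, errors are measured by

$$\|k\|_\circ:=\min_{a\in\mathbb R}\|k-a\|.$$

For an operator $T$, we write $Tk$ and $kT^\top$ for its action on the first and second argument of $k$. We write $k\preceq k'$ if $k'-k$ is PD. In the $L^2$ settings, PD refers to the integral operator.

### 3.2 Views must share their latent space

Some condition is unavoidable. Suppose $(d,d),(d,e),(e,e)\notin\mathcal D$. A feature coordinate that vanishes outside views $d$ and $e$ then changes $h_{de}$, but changes no linked pair.

Fix $\gamma\in[0,1]$. A *$(u,v)$-transfer* is a linear map $T$ from functions on $\mathcal X_v$ to functions on $\mathcal X_u$, with $T1=1$, of the following kind.

- **Range setting:** $T\psi(x)=\int\psi(x')\,T(x,dx')$, where each $T(x,\cdot)$ is a finitely supported probability measure.
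- **Density setting:** $T$ is a Markov kernel with $\int T(x,\cdot)\,q_u(dx)\le\exp(\gamma)q_v$.
- **Moment setting:** $T:L^2(q_v)\to L^2(q_u)$ has norm at most $\exp(\gamma/2)$.

By Jensen's inequality, a density transfer is also a moment transfer.

**Definition 3.1.** A similarity is *$\delta$-aligned* if for all $u,v$ there is a $(u,v)$-transfer $T_{uv}$ such that $\|T_{uv}h_{vw}-h_{uw}\|\le\delta$ for every view $w$.

The transfers are unknown to the learner. The conditions in Table 1 imply $0$-alignment, as follows.

- If all $f_u$ have the same range, send $x$ to any $x'$ with $f_v(x')=f_u(x)$.
- Let $\nu_u$ be the law of $f_u(x)$ under $q_u$. If $\nu_u\le\exp(\gamma)\nu_v$ for all $u,v$, let $T_{uv}(x,\cdot)$ be the conditional law of $x'\sim q_v$ given $f_v(x')=f_u(x)$.
- Suppose $E(a+\langle y,\phi_u\rangle)^2\le\exp(\gamma)E(a+\langle y,\phi_v\rangle)^2$ for all $a,y,u,v$. Map $a+\langle y,\phi_v\rangle$ to $a+\langle y,\phi_u\rangle$. Extend this map by continuity, and by zero on the orthogonal complement.

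## 4 Estimation by convex programs

Let $0<\varepsilon\le1$. The input consists of kernels $\tilde h_{uv}=\tilde h_{vu}^\top$, produced by any method, with

$$\|\tilde h_{uv}-h_{uv}\|_\circ\le\varepsilon\qquad((u,v)\in\mathcal D).\tag{2}$$

The $q_u$ are known here; they will be unknown in Section 5.2. With $\vartheta$ from Table 1, define

$$\omega_{de}:=\min\{1,\ \ell^{\rm odd}_{de}\varepsilon,\ \ell_{de}\varepsilon+\vartheta\}.\tag{3}$$

### 4.1 Creating a loop

Let $(u,v)\in\mathcal D$ with $u\ne v$. Find a $(u,v)$-transfer $\Pi$, a $(v,u)$-transfer $\Pi'$, and a kernel $k$ on $\mathcal X_u\sqcup\mathcal X_v$ equal to a PD kernel plus a real constant, such that

$$\|k_{uv}-\tilde h_{uv}\|\le3\varepsilon,\quad \|k_{uu}-\Pi\tilde h_{vu}\|\le3\varepsilon,\quad \|k_{vv}-\Pi'\tilde h_{uv}\|\le3\varepsilon.\tag{4}$$

Then $k_{uu}$ estimates $h_{uu}$ with error at most $C_1(\varepsilon+\vartheta)$, where $C_1\ge1$ is the absolute constant of Lemma A.2. The last two constraints prevent either view from being stretched. Positive definiteness prevents one view from being shrunk unless the other is stretched.

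### 4.2 Moving along an odd walk

Let $d=u_0,u_1,\dots,u_r=e$ be a walk of odd length. Suppose its $i$-th step has an estimate with error at most $\varepsilon_i$, where $\varepsilon_i\ge\varepsilon$. Find $(e,u_j)$-transfers $\Pi_j$ for odd $j$, with $\Pi_r=I$, such that

$$\big\|\tilde h_{u_iu_{i-1}}\Pi_{i-1}^\top-\tilde h_{u_iu_{i+1}}\Pi_{i+1}^\top\big\|_\circ\le3(\varepsilon_i+\varepsilon_{i+1})\qquad(i=2,4,\dots,r-1).\tag{5}$$

Output $\check h_{de}:=\tilde h_{du_1}\Pi_1^\top$.

### 4.3 One embedding for all views

For each pair $(d,e)$, proceed according to the term attaining the minimum in (3).

- For the first term, set $\check h_{de}=0$.
- For the second, solve (5) along a shortest odd walk.
- For the third, solve (5) along a shortest nonempty walk. If its length is even, first prepend a loop at $d$, created from its first edge by (4).

Finally, find a PD kernel $\hat h$ on $\bigsqcup_u\mathcal X_u$ with $|\hat h|\le1$ and $\|\hat h_{de}-\check h_{de}\|_\circ\le C_2\omega_{de}$ for all $d,e$. The absolute constant $C_2$ comes from Supplement A.

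All these feasibility problems are convex. On finite domains they are semidefinite programs of polynomial size, and factorizing $\hat h$ gives the feature vectors.

## 5 Missing view pairs are learned with optimal error

### 5.1 The optimal error is determined by two walks

**Theorem 5.1.** There are absolute constants $c,C>0$ such that the following holds in each of the three settings, for every graph $\mathcal D$, all views $d,e$, all $\varepsilon\in(0,1]$ and all $\gamma\in[0,1]$.

(i) If $h$ is $\varepsilon$-aligned and (2) holds, the programs of Section 4 are feasible, and every output satisfies

$$\|\hat h_{de}-h_{de}\|_\circ\le C\omega_{de}.$$

(ii) There exist domains, data distributions and two $0$-aligned similarities $h,h'$ such that

$$\|h_{uv}-h'_{uv}\|\le\varepsilon\quad((u,v)\in\mathcal D),\qquad \|h_{de}-h'_{de}\|_\circ\ge c\,\omega_{de}.$$

Hence no method given (2) can guarantee an error below $c\,\omega_{de}/2$.

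The two parts are proved in Supplements A and B.

**Corollary 5.2.** If $h$ and $h'$ are $\varepsilon$-aligned and $\|h'_{uv}-h_{uv}\|_\circ\le\varepsilon$ on $\mathcal D$, then $\|h'_{de}-h_{de}\|_\circ\le2C\omega_{de}$ for all $d,e$.

Indeed, $\tilde h=h'$ is a valid input for both similarities. Letting $\varepsilon\to0$ shows that, in the range and density settings, any connected graph with at least one edge identifies all blocks of a $0$-aligned similarity up to constants.

The corollary applies when $h'$ is a fitted PMvGE with features in the unit ball. Its alignment can be checked or imposed without any links. In the moment setting, equal feature means and covariances across views suffice. Alignment is also necessary, in the sense that a model within $\eta$ of a $0$-aligned $h$ in $\|\cdot\|$ on all pairs is $3\eta$-aligned.

Positive definiteness cannot be dropped. On $[-1,1]$, take $g=yy'$ and $f_1=f_2={\rm id}$. Changing the signs of $g$ and $f_2$ preserves $h_{12}$ and reverses $h_{11}$.

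**Illustrative example.** Let $\mathcal D$ be a star, as in ImageBind. Two leaves have $\ell=2$ and $\ell^{\rm odd}=\infty$. In the density setting, their optimal error is of order $\varepsilon$ when $\gamma=0$. It is of order $\gamma/\log(1/\varepsilon)$ for any fixed $\gamma>0$, however small. Now link a single pair of leaves. Every pair then has $\ell^{\rm odd}\le5$, and all errors are $O(\varepsilon)$.

### 5.2 Minimax rates for Poisson links

Let $\mathcal X_u=[0,1]^{p_u}$. The nodes of the views form independent Poisson processes with intensities $nq_u$. Links follow (1) with known $\alpha^{(u,v)}\in[1/n,1]$, so the number of links of a pair has order $N_{uv}:=n^2\alpha^{(u,v)}$. Assume that every $h_{uv}$ has Hölder norm of order $s>0$ at most $B$.

In this subsection $n$ is sufficiently large. Constants may depend on $D,s,B$, the $p_u$ and the density bounds below. Give each edge the weight

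$$\varepsilon_{uv}:=\max\Big\{\Big(\frac{\log n}{N_{uv}}\Big)^{\frac{s}{2s+p_u+p_v}},\ \Big(\frac{\log n}{n}\Big)^{\frac{s}{\max(p_u,p_v)}}\Big\}.$$

Let $\rho_{de}$ be the minimum, over walks from $d$ to $e$, of the largest weight on the walk. Define $\rho^{\rm odd}_{de}$ in the same way using odd walks.

**Theorem 5.3.** Consider the models in which the $f_u$ have a common range and the densities of the $q_u$ lie between fixed positive constants. For connected views $d\ne e$, in the uniform norm,

$$c\rho_{de}\le\inf_{\hat h}\sup_{q,h}E\|\hat h_{de}-h_{de}\|_\circ\le C\min\{\rho^{\rm odd}_{de},\ \rho_{de}\log n\}.$$

Indirect links can therefore be more informative than direct ones. Take two views of dimension $p\ge2$, and $N_{uv}=n$. Linking them directly gives the rate $n^{-s/(2s+2p)}$, up to logarithms. Linking each of them only to a one-dimensional third view gives $n^{-s/(2s+p+1)}$.

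**Theorem 5.4.** Fix $\gamma\in[0,1]$. Consider the models with arbitrary unknown $q_u$ and $\nu_u\le\exp(\gamma)\nu_v$ for all $u,v$. If $\ell_{de}<\infty$, then in the $L^2$ norm,

$$\inf_{\hat h}\sup_{q,h}E\|\hat h_{de}-h_{de}\|_\circ\ \begin{cases}\le Cn^{-c}&\text{if }\ell^{\rm odd}_{de}<\infty\text{ or }\gamma=0,\\ \asymp\gamma/\log n&\text{otherwise.}\end{cases}$$

Both theorems are proved in Supplement C. Their upper bounds use convex programs of size polynomial in $n$.

## 6 Conclusion

Views that are never linked can be compared when they share a latent space, and (3) is the exact order of the worst-case error. Odd walks transmit errors linearly. Even walks also need positive definiteness, and they are fragile under distribution shift. We have not determined whether the factor $\log n$ in Theorem 5.3 is necessary, although its deterministic counterpart in Theorem 5.1 is. We make no claim about which solution stochastic gradient descent finds.

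---

# Supplementary Material

## A Proof of Theorem 5.1 (i)

In Supplements A and B, the constants $c,C$ are absolute. We write $k\approx k'$ for $\|k-k'\|\le C\varepsilon$. Three facts hold in every setting.

1. A transfer increases $\|\cdot\|$ and $\|\cdot\|_\circ$ by a factor of at most $2$.
2. If $k\succeq0$, then $AkA^\top\succeq0$ for every linear combination $A$ of products of transfers. The same holds for a row of such operators acting on a block kernel.
3. If $0\preceq k\preceq k'$, then $\|k\|\le\|k'\|$. For the uniform norm, the norm of a PD kernel is the supremum of its diagonal. For $L^2$, use ${\rm tr}\,k^2\le{\rm tr}\,kk'\le{\rm tr}\,k'^2$.

We also use Andô's (1963) inequality: commuting Hilbert space contractions $A,A'$ satisfy $\|P(A,A')\|\le\max_{|z|=|w|=1}|P(z,w)|$ for every polynomial $P$.

**Lemma A.1.** Let $S\succeq0$ be a kernel on $\mathcal X_u$ with $|S|\le1$. Let $M$ be the product of a $(u,v)$-transfer and a $(v,u)$-transfer. If $MS\approx SM^\top$, there is a symmetric kernel $Z$ with

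$$\tfrac12(MS+SM^\top)\preceq S+Z,\qquad\|Z\|\le C(\varepsilon+\vartheta).$$

**Proof.** The maps $Lk=Mk$ and $Rk=kM^\top$ commute. Put

$$A_m=\frac{(L^m+R^m-2)S}{2m}.$$

The identity $a^2+b^2-2a-2b+2=(a-b)^2+2(a-1)(b-1)$ gives

$$A_{2m}-A_m=\frac{(L^m-R^m)^2S}{4m}+\frac{(M^m-I)S(M^m-I)^\top}{2m}.$$

The last term is PD. Summing over $m=1,2,4,\dots,2^{J-1}$ yields

$$A_1\preceq Z:=A_{2^J}-P(L,R)(L-R)S,\qquad P(z,w):=\sum_m\frac{(z^m-w^m)^2}{4m(z-w)}.$$

Here $P$ is a polynomial and $Z$ is symmetric. Also $A_1=\frac12(MS+SM^\top)-S$ and $\|(L-R)S\|\le C\varepsilon$. It remains to bound $Z$.

In the range and density settings $M$ is a Markov operator, so $\|A_{2^J}\|\le2^{1-J}$. In the moment setting, $\|A_{2^J}\|\le2^{1-J}\exp(\gamma2^J)$.

In the range setting, $L$ and $R$ are contractions. The absolute values of the coefficients of each summand of $P$ add up to $1/2$. Hence $\|P(L,R)\|\le J/2$.

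In the $L^2$ settings, $\|L\|,\|R\|\le\exp(\gamma)$. For $|z|=|w|=\exp(\gamma)$, put $\theta=|z-w|\exp(-\gamma)$. Then $|z^m-w^m|\le\exp(\gamma m)\min\{m\theta,2\}$. Since $m$ runs over powers of two,

$$|P(z,w)|\le\exp(\gamma2^J)\sum_m\min\Big\{\frac{m\theta}4,\frac1{m\theta}\Big\}\le2\exp(\gamma2^J).$$

Andô's inequality gives $\|P(L,R)\|\le2\exp(\gamma2^J)$.

Let $2^J$ be the largest power of two not exceeding $m_0\ge1$, chosen as follows.

- In the range setting, $m_0=1/\varepsilon$ gives $\|Z\|\le C\varepsilon\log(2/\varepsilon)$.
- In the $L^2$ settings with $\gamma\le8\varepsilon$, the same $m_0$ gives $\|Z\|\le C\varepsilon$.
- In the moment setting with $\gamma>8\varepsilon$, $m_0=1/\gamma$ gives $\|Z\|\le C\gamma$.
- In the density setting with $\gamma>8\varepsilon$, $m_0=\log(\gamma/\varepsilon)/(2\gamma)$ gives
$$\|Z\|\le\frac{8\gamma}{\log(\gamma/\varepsilon)}+C\sqrt{\gamma\varepsilon}\le C\vartheta.\qquad\square$$

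**Lemma A.2.** Program (4) is feasible, and every solution satisfies $\|k_{uu}-h_{uu}\|_\circ\le C_1(\varepsilon+\vartheta)$.

**Proof.** Subtracting one constant from both $\tilde h_{uv}$ and $k$ does not affect (4). We may therefore assume $\|\tilde h_{uv}-h_{uv}\|\le\varepsilon$. Then $k=h$, $\Pi=T_{uv}$, $\Pi'=T_{vu}$ is feasible.

Take any solution, and put $M=\Pi T_{vu}$. Then $k_{uu}\approx\Pi h_{vu}\approx Mh_{uu}$. Since $k_{uu}$ is symmetric, also $k_{uu}\approx h_{uu}M^\top$. Apply Lemma A.1, and repeat the argument for $v$, to get

$$k_{uu}\preceq h_{uu}+Z_u,\qquad k_{vv}\preceq h_{vv}+Z_v,\qquad\|Z_u\|,\|Z_v\|\le C(\varepsilon+\vartheta).$$

Let $T=T_{uv}$, and apply the row $(I,-T)$ to both arguments of $k$. It annihilates constants, so

$$0\preceq k_{uu}-Tk_{vu}-k_{uv}T^\top+Tk_{vv}T^\top.$$

Replace $k_{vv}$ by its upper bound $h_{vv}+Z_v$. We have $Tk_{vu}\approx h_{uu}$ and $Th_{vv}T^\top\approx h_{uv}T^\top\approx h_{uu}$. Hence there is a symmetric $Y$ with $\|Y\|\le C(\varepsilon+\vartheta)$ and

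$$0\preceq k_{uu}-h_{uu}+Y\preceq Z_u+Y.$$

Fact 3 finishes the proof. $\square$

**Lemma A.3.** Program (5) is feasible, and every output satisfies $\|\check h_{de}-h_{de}\|_\circ\le C\sum_i\varepsilon_i$.

**Proof.** Take $\Pi_j=T_{eu_j}$ for odd $j<r$. The two kernels in (5) are then within $2\varepsilon_i+\varepsilon$ and $2\varepsilon_{i+1}+\varepsilon$ of $h_{u_ie}$ in $\|\cdot\|_\circ$. This proves feasibility.

For any solution, put $B_j=h_{du_j}\Pi_j^\top$. Then $B_r=h_{de}$ and $\|B_1-\check h_{de}\|_\circ\le2\varepsilon_1$. For even $i$, alignment gives

$$B_{i-1}-B_{i+1}\approx T_{du_i}\big(h_{u_iu_{i-1}}\Pi_{i-1}^\top-h_{u_iu_{i+1}}\Pi_{i+1}^\top\big).$$

By (5) and the error bounds of the estimates, the right side has seminorm at most $C(\varepsilon_i+\varepsilon_{i+1})$. Summing over $i$ proves the claim. $\square$

The three choices in Section 4.3 thus have errors at most $1$, $C\ell^{\rm odd}_{de}\varepsilon$ and $C(\ell_{de}\varepsilon+\vartheta)$. Hence $\|\check h_{de}-h_{de}\|_\circ\le C_2\omega_{de}$ for an absolute $C_2$. The true $h$ is feasible for the final program, and every solution is within $2C_2\omega_{de}$ of it. $\square$

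## B Proof of Theorem 5.1 (ii)

We omit the subscripts of $\ell$, $\ell^{\rm odd}$ and $\omega$, and write $\Delta=h'-h$. Note that

$$\omega\le\min\{1,\ell\varepsilon\}+\min\{\ell^{\rm odd}\varepsilon,\vartheta\},$$

and that $\omega\le2\min\{1,\ell\varepsilon\}$ if $\ell^{\rm odd}\le2\ell$. It suffices to attain the first minimum in all cases, and the second when $\ell^{\rm odd}>2\ell$ and $\vartheta>0$.

### B.1 Errors accumulate along a walk

Let every $q_u$ be uniform on $[0,1]$, and let $g$ be the inner product on the unit circle. Let $f_u(x)$ be the point with angle $2\pi x+\theta_u$. All views have the same latent range and law, and

$$h_{uv}(x,x')=\cos(2\pi(x-x')+\theta_u-\theta_v).$$

For $d\ne e$, compare $\theta_u=0$ with $\theta_u=\min\{1,\varepsilon\,{\rm dist}(d,u)\}$. On edges, $|\Delta_{uv}|\le\varepsilon$. The kernel $\Delta_{de}$ has mean zero and $L^2$ norm $\sqrt2\sin(\theta_e/2)\ge c\min\{1,\ell\varepsilon\}$. This bounds $\|\Delta_{de}\|_\circ$ from below in both norms.

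For $d=e$, either $\ell\le2$ or $d$ is isolated. In the first case, take $h'=(1-\varepsilon)h$. In the second, replace $2\pi x$ by $4\pi x$ in view $d$.

### B.2 A deformation that only odd walks detect

Assume $\ell^{\rm odd}>2\ell$, so that $\ell$ is finite and even. We first construct numbers $t_u\in[-1,1]$ with

$$t_d=t_e=1,\qquad|t_u+t_v|\le4/\ell^{\rm odd}\quad((u,v)\in\mathcal D).\tag{6}$$

Let $a_u$ and $b_u$ be the lengths of the shortest even and odd walks from $\{d,e\}$ to $u$, where the empty walk is allowed. Then $a_d=a_e=0$ and $b_d,b_e\ge\ell^{\rm odd}-\ell\ge\ell^{\rm odd}/2$. On an edge $(u,v)$, the numbers $a_u,b_v$ are both infinite or differ by at most one.

Put $F(r)=\max\{0,1-2r/\ell^{\rm odd}\}$ for finite $r$, and $F(\infty)=0$. Then $t_u=F(a_u)-F(b_u)$ satisfies (6).

In each construction below, $h'$ uses these $t_u$, and $h$ uses $t_u\equiv0$.

**Range setting.** Fix a smooth $\beta$ supported in $[-2,2]$, with $\beta(z)=\exp(z)$ on $[-1,1]$. Let $2^J\le1/\varepsilon<2^{J+1}$, and define the PD kernel

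$$G(z,z')=\varepsilon\sum_{j=0}^J2^j\beta(z/2^j)\beta(z'/2^j).$$

Then $|G|\le C$ and $|(\partial_1+\partial_2)G|\le C(J+1)\varepsilon$. The operator $\partial_1-\partial_2$ annihilates the $j$-th term unless $2^j<\max(|z|,|z'|)<2^{j+1}$. These regions are disjoint, so $|(\partial_1-\partial_2)G|\le C\varepsilon$.

Put $r=2^{J+1}$ and $\mathcal X_u=[-r-1,r+1]$. Let $f_u(x)$ be $x+t_u$ clipped to $[-r,r]$, so all ranges coincide. Take $g=\kappa G$ with $\kappa=c\min\{1,\ell^{\rm odd}/(J+1)\}$. Clipping does not change $G$, so $h'_{uv}(x,x')=\kappa G(x+t_u,x'+t_v)$.

Decompose $(t_u,t_v)$ along $(1,-1)$ and $(1,1)$. On edges, (6) gives

$$|\Delta_{uv}|\le C\kappa\varepsilon\big(1+(J+1)/\ell^{\rm odd}\big)\le\varepsilon$$

for small $c$. On the other hand, $\Delta_{de}(r+1,r+1)=0$, whereas

$$\Delta_{de}(0,0)=\kappa\varepsilon\sum_{j=0}^J2^j\big(\exp(2^{1-j})-1\big)\ge2\kappa(J+1)\varepsilon.$$

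Hence $\|\Delta_{de}\|_\circ\ge\kappa(J+1)\varepsilon\ge c\min\{\ell^{\rm odd}\varepsilon,\vartheta\}$.

**Density setting.** Put $\tau=4/\vartheta$, so $\tau>2$ and $\gamma\tau>2$. Let $z$ have density $(\gamma/4)\exp(-\gamma|z|/2)$, and let $\sigma$ be an independent uniform sign. Then

$$P(z>\tau-1)=\tfrac12\exp(\gamma/2)(2+\gamma/\varepsilon)^{-2}\le\min\{1/4,\ \varepsilon^2/\gamma^2\}.\tag{7}$$

Let every $q_u$ be the law of $x=\sigma\min\{\exp(z/\tau-3),1\}\in[-1,1]$. Fix a smooth odd function $\chi$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Define

$$f_u(x)=\chi\big(\exp(2+t_u/\tau)\,x\big)=\sigma\chi\big(\exp((z+t_u)/\tau-1)\big).$$

Each $\nu_u$ is the image of the law of $(\sigma,z+t_u)$ under the same map. Since $|t_u-t_v|\le2$, we have $\nu_u\le\exp(\gamma)\nu_v$.

Take $g(y,y')=\kappa yy'$ with $\kappa=c\min\{1,\tau\ell^{\rm odd}\varepsilon\}$. The function $\chi\circ\exp$ is bounded and Lipschitz, so $|\Delta_{uv}|\le C\kappa/\tau$ everywhere. On the event $\{z,z'\le\tau-1\}$,

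$$\Delta_{uv}=\big(\exp((t_u+t_v)/\tau)-1\big)h_{uv}.$$

By (6) and (7), every edge satisfies

$$\|\Delta_{uv}\|\le\frac{C\kappa}{\tau}\Big(\frac1{\ell^{\rm odd}}+\frac\varepsilon\gamma\Big)\le\varepsilon$$

for small $c$. The kernel $\Delta_{de}$ has mean zero. Its absolute value is at least $2\exp(-2)\kappa/\tau$ on $\{0\le z,z'\le\tau-1\}$, which has probability at least $1/16$ by (7). Hence $\|\Delta_{de}\|_\circ\ge c\kappa/\tau\ge c\min\{\ell^{\rm odd}\varepsilon,\vartheta\}$.

**Moment setting.** Let $x$ be a uniform sign, and put $f_u(x)=\exp(\gamma(t_u-1)/4)\,x$. The means vanish, and the second moments differ by a factor of at most $\exp(\gamma)$. Take $g=\kappa yy'$ with $\kappa=\min\{1,\ell^{\rm odd}\varepsilon/\gamma\}$. On edges, $\|\Delta_{uv}\|\le\kappa\gamma/\ell^{\rm odd}\le\varepsilon$, while

$$\|\Delta_{de}\|_\circ=\kappa(1-\exp(-\gamma/2))\ge\tfrac14\min\{\ell^{\rm odd}\varepsilon,\gamma\}.\qquad\square$$

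## C Minimax rates for Poisson links

Write $s'=\min\{s,1\}$ and $p=\max_up_u$. Our estimators return $0$ if any step is undefined or infeasible, so their loss is always at most $2$.

For the lower bounds we use two standard facts. The average error probability of any test between $P$ and $Q$ is at least $\frac14\exp(-{\rm KL}(P,Q))$ (Tsybakov, 2009, Lemma 2.6). Also, for $|a|,|a'|\le1$,

$${\rm KL}\big({\rm Po}(\alpha\exp a),{\rm Po}(\alpha\exp a')\big)\le C\alpha(a-a')^2.\tag{8}$$

### C.1 Upper bound in Theorem 5.3

We estimate each linked pair $(u,v)$ by piecewise polynomials. If $u=v$, first split the nodes randomly into two groups, use the links between the groups, and symmetrize the final estimate.

Partition the domains into cubes of side $b\asymp\varepsilon_{uv}^{1/s}$. Choose the implied constant so that $nb^{p_u}$, $nb^{p_v}$ and $N_{uv}b^{2s+p_u+p_v}$ exceed a large multiple of $\log n$.

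In a cube $Q$, let $U(x)$ list the monomials of degree less than $s$ in rescaled coordinates. For $x,x_i\in Q$, put

$$a_i(x)=U(x)^\top\Big(\sum_{x_l\in Q}U(x_l)U(x_l)^\top\Big)^{-1}U(x_i),$$

and put $a_i(x)=0$ for $x_i\notin Q$. These weights reproduce polynomials of degree less than $s$.

In view $u$, the matrix being inverted has expectation at least $cnb^{p_u}I$. Bernstein's inequality and a union bound show that, with probability $1-O(n^{-s})$, in every cube the matrix is at least half this bound and there are at most $Cnb^{p_u}$ nodes. On this event, $|a_i(x)|\le C/(nb^{p_u})$ and $\sum_i|a_i(x)|\le C$. The same holds in view $v$.

Define $\tilde\mu(x,x')=\sum_{i,j}a_i(x)a_j(x')w_{ij}/\alpha^{(u,v)}$, and condition on the nodes. By Taylor's theorem, its bias for $\exp h_{uv}$ is at most $Cb^s$.

Put $\Lambda=N_{uv}b^{p_u+p_v}$. On each pair of cubes, the stochastic error is a polynomial with boundedly many coefficients. Each coefficient is a sum of independent centered Poisson variables, whose parameters total at most $C\Lambda$, with weights at most $C/\Lambda$ in absolute value. With probability $1-O(n^{-s})$, Bernstein's inequality bounds all these coefficients by

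$$C\big(\sqrt{\log n/\Lambda}+\log n/\Lambda\big)\le Cb^s.$$

Thus $\tilde h_{uv}=\log\tilde\mu$ has uniform error at most $C\varepsilon_{uv}$.

Let $r$ be $\rho_{de}$, or $\rho^{\rm odd}_{de}$ if it is finite. Keep the edges of weight at most $r$, and restrict the domains to grids of mesh $r^{1/s'}$. The restricted similarity is $Cr$-aligned: send each point to the grid point nearest to an exact latent match. Apply Theorem 5.1 and extend the output by nearest neighbors.

The two choices of $r$ give errors $C\rho_{de}\log n$ and $C\rho_{de}^{\rm odd}$. The failure events contribute $O(n^{-s})=O(\rho_{de})$ to the risk. $\square$

### C.2 Lower bound in Theorem 5.3

Fix admissible $q_u$ and write $\rho=\rho_{de}$. Let $V$ consist of $d$ and the views reachable from it by edges of weight less than $\rho$. Then $e\notin V$, and every edge leaving $V$ has weight at least $\rho$.

Put $b=a\rho^{1/s}$ for a small constant $a\in(0,1)$, and $m=\lfloor1/b\rfloor$. Since $N_{uv}\ge n$, we have $m\ge n^{c_0}$ with $c_0>0$ independent of $a$.

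In each view, choose $m$ cubes of side $b$ with disjoint interiors. Let $\beta_{u,j}$ be a rescaled copy of a fixed smooth function with range $[-1,1]$, supported inside the $j$-th cube. For $\sigma\in\{\pm1\}^m$, define

$$f_u=(\sigma_j\beta_{u,j})_{j\le m}\quad(u\in V),\qquad f_u=(\beta_{u,j})_{j\le m}\quad(u\notin V).$$

Let $g$ be $\eta=cb^s$ times the inner product. All ranges coincide, and the Hölder bound holds for small $c$. Distinct sign vectors give kernels $h_{de}$ at $\|\cdot\|_\circ$-distance $2\eta$.

Draw $\sigma$ uniformly. The sign $\sigma_j$ affects only links between the $j$-th cubes, along edges leaving $V$. The $m$ testing problems are therefore independent.

Call view $u$ *thin* if $nb^{p_u}\le a\log n$. Consider an edge leaving $V$ with no thin endpoint. The second term in its weight is less than $\rho$, so the first is at least $\rho$. Hence

$$N_{uv}b^{2s+p_u+p_v}\le a\log n.$$

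With probability at least $2^{-D}n^{-Ca}$, the $j$-th cube is empty in every thin view, and contains at most twice its expected number of nodes in every other view. Given such nodes, (8) bounds the divergence between $\sigma_j=1$ and $\sigma_j=-1$ by $Ca\log n$.

Each sign thus has Bayes error at least $cn^{-C'a}$, with $C'$ independent of $a$. The probability of finding all signs is at most $(1-cn^{-C'a})^m$. This tends to zero when $C'a<c_0$. An estimate with error below $\eta$ would determine all signs, so the risk is at least $\eta/2\ge c\rho$. $\square$

### C.3 Proof of Theorem 5.4

**Upper bound.** Use cubes of side $b=1/\lceil n^{1/(4p+8)}\rceil$. Let $\bar q_u$ be the law of the center of the cube containing $x\sim q_u$, and let $\hat q_u$ be its empirical version. On each pair of cubes, let $\tilde h_{uv}$ be the logarithm of the average of $w_{ij}/\alpha^{(u,v)}$ over pairs of distinct nodes, clipped to $[-1,1]$. Set it to $0$ if there is no such pair.

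Cubes of mass below $b^{p+1}$ have total mass at most $b$. Any two other cubes in linked views carry at least $cnb^{2p+2}\ge c\sqrt n/b^2$ links in expectation. Apply Chernoff bounds, first to the node counts and then to the links given the nodes. With probability $1-O(1/n)$:

- $\hat q_u$ and $\bar q_u$ are within $b$ in total variation, for every $u$;
- $|\tilde h_{uv}-h_{uv}|\le Cb^{s'}$ on all pairs of cubes of mass at least $b^{p+1}$.

Hence (2) holds on the cube centers, for the distributions $\hat q_u$, with $\varepsilon=C(b^{s'}+\sqrt b)$.

We next check alignment for the $\hat q_u$. Draw $x\sim q_u$, draw its exact latent match $x'$ as in Section 3.2, and round both to centers. This couples $\bar q_u$ with a law $\pi\le\exp(\gamma)\bar q_v$. Under this coupling,

$$\sup_{w,x''}|h_{uw}(x,x'')-h_{vw}(x',x'')|\le Cb^{s'}.\tag{9}$$

Choose a probability measure $\hat\pi$ between $\min\{\pi,\exp(\gamma)\hat q_v\}$ and $\exp(\gamma)\hat q_v$. It is within $Cb$ of $\pi$ in total variation. Gluing with maximal couplings gives a coupling of $\hat q_u$ and $\hat\pi$ under which (9) fails with probability at most $Cb$. Its conditional law is a density transfer. By Jensen's inequality, $h$ is $\varepsilon$-aligned on the centers, after increasing the constant in $\varepsilon$.

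Apply Theorem 5.1 and extend the output as a constant on each pair of cubes. Since $|\hat h|\le1$, passing from $\hat q_u$ to $q_u$ adds at most $C\varepsilon$ to the error. As $\varepsilon$ is of the order of a negative power of $n$, formula (3) gives both upper bounds.

**Lower bound.** Let $\ell^{\rm odd}_{de}=\infty$ and $\gamma>0$. Use the density construction of Supplement B.2 with $\varepsilon=1/n$, placed on the first coordinate of each domain by an affine change of variable. The derivatives of every fixed order of its maps $f_u$ are bounded uniformly in $\tau$. After multiplying $g$ by a small constant, both similarities satisfy the Hölder bound.

The two models have the same $q_u$. By (8), the divergence between their data distributions is at most $C\sum_{(u,v)\in\mathcal D}N_{uv}\varepsilon^2\le C$. Their kernels $h_{de}$ are at distance at least $c\gamma/\log(2+\gamma n)$. The testing bound gives a risk of at least $c\gamma/\log n$. $\square$
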